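# HOW MANY NUMBERS DOES IT TAKE TO RANK RULES OF THUMB?

Claude

*Autonomous unpublished manuscript*

### Lower Bounds for One-Step Learning with Stable Limits

**Abstract**

Lettau and Uhlig showed that an agent who keeps one strength per rule of thumb can settle on a bad rule although the dynamic programming solution is within her reach. We ask whether other bookkeeping of similar size can do better. We consider schemes that update $d$ real accounts from the latest transition and keep no other memory. Such a scheme is *reliable* if, in every $n$-state problem with positive transition probabilities and a unique optimum attainable by ranking the rules, it has a linearly stable limit and all such limits are optimal. We prove that a reliable scheme needs $d\ge n-2$ if it is tame, for example if it is built from arithmetic, exponentials and finitely many case distinctions. This holds even for two rules that disagree in a single state, where $n+1$ accounts suffice. Piecewise polynomial schemes with stable limits, degree $n^{O(1)}$ and $n^{O(d)}$ pieces need order $n/\log n$ accounts merely to avoid a loss that does not shrink with $n$. Without tameness, the minimum for the two-rule problem is of order $\sqrt n$. We illustrate the first bound with the excess sensitivity of consumption.

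JEL Classification: C61, C63, D83, E21

## 1 Introduction

Rules of thumb promise to economize on memory. A value function has one entry for each of $n$ states, while a ranking of $K$ rules can be stored in $K$ numbers. Lettau and Uhlig (1995, 1999) study an agent who learns these numbers with Holland's bucket brigade. They find that a poor rule which applies only in good states can outrank the optimal one. They also ask whether the accounting can be repaired, but the correction factors they examine have to be chosen with the dynamic programming solution in hand. This leaves open whether the fault lies with one algorithm or with the small memory. We show that, for one-step learning with stable limits, it lies with the memory.

We give the designer of the scheme wide latitude. The agent sees the state and may experiment. Her $d$ accounts may be strengths, learned correction factors or the weights of a network, and each may be updated nonlinearly using all the others. We impose two restrictions. An update uses only the accounts and the latest transition. And the outcomes that count are linearly stable rest points, which generalize the strictly ordered limits of Lettau and Uhlig. Nonsmooth limits at ties, and cycles, are not covered.

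Our results hold for every collection of rules that can produce two different decision functions. Theorem 1 concerns tame schemes with at most $n-3$ accounts. If such a scheme can learn a decision function whenever it is optimal, then it can also learn it in some problem where another ranking is optimal. A single binary choice thus costs essentially as many numbers as the entire value function. Theorem 2 shows that tolerating small losses helps little. For piecewise polynomial schemes of moderate complexity, it saves at most a logarithmic factor. Both are worst-case statements.

The intuition is as follows. A rest point checks $d$ equations about the transition probabilities. We construct problems in which the better rule is decided by the sign of an $(n-1)\times(n-1)$ determinant, and a few linear equations cannot certify that sign. This is not yet a proof, because learning also rejects rest points that are unstable. Stability depends on $d^2$ further quantities, and a scheme can exploit them: with an infinite lookup table, order $\sqrt n$ accounts are enough for two rules that disagree in one state. The main work is to show that tame schemes cannot profit in this way.

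Earlier work on biased reinforcement learning examines particular updating rules or equilibrium conditions. Examples are Singh, Jaakkola and Jordan (1994), Jehiel and Samet (2007), and Young and Sutton (2020). Closest to our setting, Satpathy (2026) analyzes the equilibria, cycles and welfare losses of Q-learning with pooled states, and uses o-minimal geometry to describe its equilibrium branches. Our bounds range over the updating rules themselves. The question resembles the study of minimal message spaces by Mount and Reiter (1974) and Jordan (1982), and of the information needed for stable price adjustment by Saari and Simon (1978). We borrow the idea of finding affine subspaces on which an estimator cannot change from Ramaswamy and Agarwal (2016) and Finocchiaro, Frongillo and Waggoner (2021). In their convex setting every solution of the first-order conditions counts, and the data are exogenous. Neither is true here. The geometry behind Theorem 1 is related to the work of Dieudonné (1949) and Eisenbud (1988) on linear sections of the set of singular matrices.

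Section 2 describes the decision problem and Section 3 the learning schemes. Section 4 contains the two theorems, whose proofs are in the appendix. Section 5 examines the assumptions through examples. Section 6 turns to consumption, and Section 7 concludes.

## 2 Dynamic Programming

Fix a set $\mathcal S$ of $n\ge2$ states, a finite set $\mathcal A$ of actions and a discount factor $0<\beta<1$. A *problem* consists of payoffs $u(s,a)$ and transition probabilities $\pi_{s,a}(s')$. Its value function solves

$$v^*(s)=\max_a\Big\{u(s,a)+\beta\sum_{s'}\pi_{s,a}(s')v^*(s')\Big\}.\tag{1}$$

A decision function $h:\mathcal S\to\mathcal A$ has value $v_h$, and is optimal if $v_h=v^*$. Distributions are row vectors.

A *rule of thumb* prescribes actions on some subset of the states. There are $K$ rules, and at least one applies in each state. A ranking of the rules yields a decision function: follow the highest rule that applies. Such decision functions are *attainable*. We assume throughout that at least two decision functions are attainable, since otherwise there is nothing to learn.

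A problem is *regular* if all its transition probabilities are positive and its optimal decision function is unique and attainable. In a regular problem, a mistake cannot be blamed on missing rules.

## 3 Accounting Schemes

The agent has a finite set of options $k$. Option $k$ leads to action $a(k,s)$ in state $s$. Options may be rules or actions, possibly paired with the outcome of a coin toss. An *accounting scheme* with $d\ge1$ accounts $\theta\in\mathbf R^d$ has three parts.

1. At date $t$, option $k_t$ is drawn with probability $q(k_t\mid\theta_t,s_t)$.
2. After the payoff $u_t$ and the next state are observed, the accounts become
$$\theta_{t+1}=\theta_t+\gamma_{t+1}F(\theta_t,s_t,k_t,u_t,s_{t+1}).\tag{2}$$
3. Each $\theta$ carries a *verdict*, the decision function that the agent then considers best.

The gains $\gamma_t$ are positive and decreasing, with $\sum\gamma_t=\infty$ and $\sum\gamma_t^2<\infty$. The scheme may be tailored to $n$, $\beta$ and the rules. The bucket brigade is the case $d=K$ in which $k_t$ is the strongest applicable rule and only its account moves. That account's entry of $F$ is $u_t+\beta\theta_{k'}-\theta_{k_t}$, where $k'$ is the strongest rule applicable at $s_{t+1}$.

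In all problems below, the state has a unique invariant distribution $\mu_\theta$ when $\theta$ is held fixed. The mean increment is

$$\Phi(\theta)=\sum_{s,k,s'}\mu_\theta(s)\,\pi_{s,a(k,s)}(s')\;q(k\mid\theta,s)\,F\big(\theta,s,k,u(s,a(k,s)),s'\big).\tag{3}$$

Call $\theta$ *smooth* if the functions $q$ and $F$ in (3) are continuously differentiable near $\theta$. Call account $i$ *inactive* at $\theta$ if all the products $qF_i$ in (3) vanish near $\theta$, and *active* otherwise. Transitions that cannot occur are ignored in both definitions.

A *stable rest point* is a smooth $\theta$ with $\Phi(\theta)=0$ at which the Jacobian of $\Phi$, restricted to the active accounts, has only eigenvalues with negative real part. This is the usual criterion in the learning literature (Evans and Honkapohja, 2001). The strictly ordered limit strength vectors of Lettau and Uhlig satisfy it. Stable rest points are limits of the actual process, by a standard argument (see Benveniste, Métivier and Priouret, 1990).

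**PROPOSITION 1** *Let $\theta^*$ be a stable rest point and $\epsilon>0$. If (2) is started from $\theta^*$ at a sufficiently late date, then $\theta_t\to\theta^*$ with probability at least $1-\epsilon$.*

PROOF: Inactive accounts do not move near $\theta^*$, so we drop them. Let $P_\theta$ be the transition matrix of the state, and $\phi(\theta,s)$ the conditional mean of $F$. The equation $y-P_\theta y=\phi(\theta,\cdot)-\Phi(\theta)$ has a solution $y(\theta,\cdot)$ that is continuously differentiable near $\theta^*$. Put $x_t=\theta_t-\theta^*+\gamma_{t+1}y(\theta_t,s_t)$. While $\theta_t$ is near $\theta^*$,

$$x_{t+1}=x_t+\gamma_{t+1}\big(\Phi(\theta^*+x_t)+M_{t+1}\big)+O(\gamma_{t+1}^2+\gamma_{t+1}-\gamma_{t+2}),$$

where the $M_t$ are bounded martingale differences.

By stability there are a positive definite quadratic form $\mathcal V$ and small $c,\delta>0$ such that $\nabla\mathcal V(x)\cdot\Phi(\theta^*+x)\le-c\mathcal V(x)$ when $\mathcal V(x)\le\delta$. Let $T$ be the first date with $\mathcal V(x_t)>\delta$, and put $\mathcal V_t=\mathcal V(x_{\min(t,T)})$. Then

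$$E_t\mathcal V_{t+1}\le \mathcal V_t-c\gamma_{t+1}\mathcal V_t1_{\{t<T\}}+\epsilon_t$$

for summable constants $\epsilon_t\ge0$. Thus $\mathcal V_t+\sum_{j\ge t}\epsilon_j$ is a nonnegative supermartingale. Its initial value is below $\epsilon\delta$ for a late start, so $\Pr(T<\infty)\le\epsilon$. Almost surely on $\{T=\infty\}$, the sequence $\mathcal V_t$ converges and $\sum\gamma_{t+1}\mathcal V_t<\infty$. Hence $\mathcal V_t\to0$ there. •

We say that the scheme *can learn* $h$ in a problem if some stable rest point has verdict $h$. The scheme is *reliable* if, in every regular problem, it can learn the optimal decision function and no other. Global convergence is not required, which only strengthens the lower bounds.

With enough accounts, reliability is easy to achieve. Let $n_+$ be the number of state-action pairs that some rule prescribes. If two rules disagree in just one state, then $n_+=n+1$.

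**PROPOSITION 2** *Q-learning (Watkins and Dayan, 1992) is reliable with $n_+$ accounts.*

PROOF: Keep an account $Q(s,a)$ for each prescribed pair, and choose uniformly among the prescribed actions. Move the account just used in the direction $u_t+\beta\max_aQ(s_{t+1},a)-Q(s_t,a_t)$. The verdict maximizes $Q$ in each state. In a regular problem the only rest point is the vector of optimal action values. It is smooth because the maximizers are unique. Its Jacobian is $-D(I-\beta B)$ with $D$ positive diagonal and $B$ stochastic, so it is stable by Gershgorin's theorem. •

## 4 The Number of Accounts

The agent's choices affect which states she sees. As a result, (3) depends nonlinearly on the transition probabilities through $\mu_\theta$. We first construct a large family of problems in which this nonlinearity disappears for every scheme at once.

Fix distinct attainable decision functions $h_1,h_2$, and let $C$ be the set of states where they differ. Let $\mu$ be the uniform distribution and $V=\{x\in\mathbf R^n:\mathbf 1^Tx=0\}$. Choose a nonzero $b\in V$ with entries in $\{-1,0,1\}$, and put $N=b^Tb$ and $\xi=b/(4n)$. Let

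$$\mathcal U=\Big\{X\in\mathbf R^{n\times n}: X\mathbf 1=0,\ \mathbf 1^TX=0,\ |X_{ij}|<\tfrac3{5n}\text{ for all }i,j\Big\}.$$

Matrices with zero row and column sums correspond exactly to linear maps of $V$. Those in $\mathcal U$ have operator norm below $3/5$.

For $X\in\mathcal U$, put $P=\mathbf 1\mu+X$, $\rho=\xi^T(I-P)=\xi^T(I-X)$ and $\kappa=-\beta\xi^Tb$. *Problem $X$* is the following, where $P_s$ is row $s$ of $P$.

| Action in state $s$ | Payoff | Distribution of next state |
|---|---|---|
| $h_1(s)$ | $b(s)$ | $P_s$ |
| $h_2(s)$, for $s\in C$ | $b(s)+\kappa$ | $P_s+\rho$ |
| any other action | $b(s)-1$ | $P_s$ |

The entries of $P$ exceed $2/(5n)$. Those of $\rho$ are smaller than $2/(5n)$ in absolute value and sum to zero. Hence all transition probabilities are positive. The payoffs lie in $[-2,1]$ and do not depend on $X$. Define

$$g(X)=(1-\beta)\frac N{4n}\Big(1-\frac{b^T(I-\beta X)^{-1}b}N\Big).\tag{4}$$

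**PROPOSITION 3**

1. *For every scheme and every $\theta$, the distribution $\mu_\theta$ does not depend on $X$. Hence $\Phi(\theta)$ is affine in $X$, and so is its Jacobian at a smooth point.*
2. *If $g(X)\ne0$, problem $X$ is regular. Its optimum is $h_1$ if $g(X)<0$ and $h_2$ if $g(X)>0$. If $h$ departs from the optimum at $s\in C$, then $v^*(s)-v_h(s)\ge\frac45|g(X)|$.*

PROOF: Let $p(s)$ be the probability of action $h_2(s)$ for $s\in C$, and let $p(s)=0$ elsewhere. The state has transition matrix $P+p\rho$. For $\nu=\mu+\tau\xi^T$ we have $\nu(P+p\rho)-\nu=(\nu p-\tau)\rho$. Solving $\nu p=\tau$ gives

$$\mu_\theta=\mu+\frac{\mu p}{1-\xi^Tp}\,\xi^T,\tag{5}$$

where $|\xi^Tp|\le1/4$. This proves part 1.

Let $g_i=\kappa+\beta\rho v_{h_i}$. In every state of $C$, this is the advantage of the action of $h_2$ over that of $h_1$ when $h_i$ is followed afterwards. We have $v_{h_1}=(I-\beta X)^{-1}b$, so $\beta Xv_{h_1}=v_{h_1}-b$. Substitution gives $g_1=(1-\beta)\xi^T(b-v_{h_1})=g(X)$.

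Next, $v_{h_2}-v_{h_1}=g_2(I-\beta P)^{-1}1_C$. Using $\beta(I-P)=(I-\beta P)-(1-\beta)I$, we obtain

$$g_2-g_1=g_2\,\xi^T\big[1_C-(1-\beta)(I-\beta P)^{-1}1_C\big].$$

The vector in brackets has entries in $[-1,1]$, so $|g_2-g_1|\le|g_2|/4$. Thus $g_2$ has the sign of $g(X)$, and $|g_2|\ge\frac45|g(X)|$.

Each remaining action is worse than $h_1(s)$ by exactly 1, and (4) gives $|g(X)|<1$. So every one-period deviation from the stated optimum is strictly unprofitable, and in $C$ it costs at least $\frac45|g(X)|$. Part 2 follows from (1). •

Now put $Y=I-\beta X-bb^T/N$, regarded as a map of $V$. Since

$$\det Y=\det(I-\beta X)\Big(1-\frac{b^T(I-\beta X)^{-1}b}N\Big)\tag{6}$$

and $\det(I-\beta X)>0$, the optimal decision is given by the sign of $\det Y$. By contrast, whether a given $\theta$ is a stable rest point depends on only $d+d^2$ affine functions of $Y$. Both theorems exploit this contrast.

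Call a scheme *tame* if $q$ and $F$, as functions of $\theta$, are definable in an o-minimal expansion of the real field (see Appendix C). This includes every function obtained in finitely many steps from arithmetic, roots, exponentials, logarithms, maxima and case distinctions. There is no bound on the length of the formula, and no restriction on the verdict. The bucket brigade, Q-learning, logit choice and networks with rectified or logistic units are all tame.

**THEOREM 1** *Let $h_1$ and $h_2$ be distinct attainable decision functions. Consider a tame scheme with $d\le n-3$ accounts. If it can learn $h_1$ in every regular problem where $h_1$ is optimal, then it can also learn $h_1$ in some regular problem where $h_2$ is optimal. In particular, every tame reliable scheme has at least $n-2$ accounts.*

For two rules that disagree in one state, the minimum over tame reliable schemes therefore lies between $n-2$ and $n+1$. The proof uses a single payoff function, so knowing the payoffs in advance does not help. If the verdict is constant near the mistaken rest point, the mistake survives small changes in the transition probabilities, by the implicit function theorem.

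Theorem 1 does not say how costly the mistake is. For that we need a quantitative form of tameness. A scheme is *piecewise polynomial of complexity* $\Lambda\ge2$ if the following holds for each payoff function. There is a list of at most $\Lambda^d$ polynomial maps of degree at most $\Lambda$ such that, at every $\theta$, the vector of all values of $q$ and $F$ in (3) equals the value of some map on the list. The pieces may have any shape, and the coefficients any size. The bucket brigade has complexity $K$. Q-learning with $d$ linear features and greedy choice has complexity polynomial in $n$ and $|\mathcal A|$.

**THEOREM 2** *There is a universal constant $c>0$ with the following property. Consider a piecewise polynomial scheme of complexity $\Lambda$ that has a stable rest point in every regular problem. If*

$$d\log(n\Lambda)\le cn,$$

*then some regular problem with payoffs in $[-2,1]$ has a stable rest point whose verdict $h$ satisfies*

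$$\max_s\big(v^*(s)-v_h(s)\big)\ge c\,\beta^3(1-\beta).$$

We have not optimized $c$, and the proof gives a small value. The point is that the loss depends neither on $n$ nor on the scheme.

## 5 Examples

Three examples show what the assumptions contribute.

### 5.1 Dropping Tameness

**PROPOSITION 4** *Every reliable scheme, tame or not, satisfies $d^2+d\ge n-2$. There is a reliable scheme with $d=2\lceil\sqrt{2n_+}\,\rceil$.*

PROOF: Suppose $d^2+d<n-2$. For $x\in V$ orthogonal to $b$, put $X_\pm(x)=bx^T\pm xb^T$. Then $X_\pm b=\pm Nx$ and $X_\pm^2b=\pm N|x|^2b$. By (4), $g(X_+)<0<g(X_-)$ for $x$ on a small sphere around zero. By compactness, both inequalities survive adding a sufficiently small $X_0$, which we choose with $g(X_0)\ne0$.

Let $\theta$ be a stable rest point of problem $X_0$. The vector $x$ ranges over a space of dimension $n-2$. So for each sign, some $x$ on the sphere leaves $\Phi(\theta)$ and its Jacobian unchanged. Then $\theta$ is stable in two problems with different optima, and the scheme is not reliable.

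For the construction, let the agent choose uniformly among prescribed actions. Enumerate all pairs $(Q,\varphi)$ of rational vectors, indexed by the prescribed state-action pairs, such that $\varphi>0$ and $Q$ has a unique maximizer in each state. Let $\Delta$ be the smallest lead of a maximizer, capped at 1, and put $\delta=(1-\beta)\Delta\min\varphi/4$. With $1_{s,a}$ the indicator of $(s_t,a_t)=(s,a)$, consider the $2n_+$ quantities

$$1_{s,a}-\varphi(s,a),\qquad 1_{s,a}\big(u_t+\beta\max_{a'}Q(s_{t+1},a')-Q(s,a)\big).$$

Suppose their stationary means are all below $\delta$ in absolute value. Then the true frequencies exceed $\varphi/2$, so every Bellman residual is below $(1-\beta)\Delta/2$ in absolute value. Hence $Q$ is within less than $\Delta/2$ of the optimal action values, and its maximizers are optimal.

Divide these quantities by $\delta$ and arrange them in a square matrix $B$ of size $d/2$, padded with zeros. Assign to each $(Q,\varphi)$ its own open unit ball in $\mathbf R^d$, with centers $\bar\theta$ at least 3 apart. On that ball the verdict maximizes $Q$, and

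$$F=-\begin{pmatrix}I&B\\B^T&I\end{pmatrix}(\theta-\bar\theta).$$

Outside the balls let $F=\mathbf 1$.

A stable rest point must lie in a ball where the mean of $B$ has operator norm below 1. All its entries are then below 1 in absolute value, so the verdict is optimal. Conversely, let $(Q,\varphi)$ approach the optimal action values and the true frequencies. Then $\delta$ stays away from zero and the mean of $B$ tends to zero, so $\bar\theta$ is eventually stable. •

This scheme hides a table of values in the address of a ball, and is not a model of behavior. It shows that stability really can audit order $d^2$ equations, so Theorem 1 is false without tameness.

### 5.2 Longer Windows

Let $F$ depend on the last $L$ transitions. Define $\Phi$, stability and tameness as before, using the stationary distribution of these windows. Call a problem *weakly regular* if it is regular except that positivity is weakened to irreducibility under every decision function.

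**PROPOSITION 5** *Let there be two rules that disagree in one state, and let $L$ divide $n$. A tame scheme with window $L$ that is reliable on all weakly regular problems has $d\ge n/L-2$.*

PROOF: We may assume $n/L\ge4$. Arrange the states in $n/L$ paths of length $L$, with the disputed state at the end of a path. Before the end of a path the state advances for sure. The prescribed action then pays 0 and the others pay $-1$. At the ends use problem $X$ with $n/L$ states and discount factor $\beta^L$, each transition leading to the start of a path.

The optimal decision is that of problem $X$. Each window contains exactly one transition from the end of a path. By (5), its stationary probability is therefore affine in $X$. The proof in Appendix A applies with matrices of size $n/L-1$. •

### 5.3 Commitment

Matters change if the agent has a second kind of memory, which holds a ranking fixed for a random spell. The following is a form of Monte Carlo evaluation (Sutton and Barto, 2018).

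Let $h_1,\dots,h_M$ be the attainable decision functions. The agent remembers an index $j$, follows $h_j$, and moves account $j$ in the direction $u_t-\theta_j$. After each period she redraws $j$ uniformly with probability $1-\beta$. Her verdict is the decision function with the largest account. The mean increment is now taken over the joint chain of $s$ and $j$.

**PROPOSITION 6** *This procedure is reliable with $M\le K!$ accounts, whatever $n$.*

PROOF: Let $P_j$ be the transition matrix of $h_j$, and $\lambda_j(s)$ the stationary probability of $(s,j)$. Put $\nu=\sum_j\lambda_jP_j$, a positive distribution. Then $\lambda_j=\beta\lambda_jP_j+(1-\beta)\nu/M$, so $\lambda_j=(1-\beta)\nu(I-\beta P_j)^{-1}/M$. The mean increment of account $j$ is $\big((1-\beta)\nu v_{h_j}-\theta_j\big)/M$. The unique rest point is stable, and its largest entry belongs to the optimum. •

With two rules, two accounts and one bit of commitment thus achieve what no tame scheme of the form (2) achieves with $n-3$ accounts.

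## 6 Excess Sensitivity of Consumption

Lettau and Uhlig show that the bucket brigade can lead a consumer to spend windfalls that she ought to save. We show that tame schemes with few accounts cannot rule this out, unless they sometimes fail to learn spending when it is right.

Income follows a Markov chain with a low state, a high state and $n$ normal states. They pay 0, 2 and 1, respectively. The normal states differ in what they signal about the future. A consumer with wealth $w\in\{0,1\}$ and income $y$ carries over $w'\in\{0,1\}$ and consumes $w+y-w'\ge0$. The first three units of consumption have marginal utilities $m_1>m_2>m_3>0$.

Her options are two rules. The *buffer stock* rule always applies, and carries over a unit exactly when $w+y\ge2$. The *spending* rule applies when $w=0$ and income is high, and consumes everything. If spending is ranked first, wealth is eventually zero and consumption equals current income.

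**PROPOSITION 7** *For every $\beta$ and $n\ge4$ there are marginal utilities with the following property. Suppose a tame scheme with $d\le n-3$ accounts can learn to rank spending first for every income chain, with positive transition probabilities, under which that is uniquely optimal. Then it can also learn to do so for some such chain under which the buffer stock rule is uniquely optimal.*

PROOF: Take $b,\xi,\mu,P$ from Section 4, with $X$ near zero. For small $\epsilon>0$ put $\zeta=\epsilon(\mu+\xi^T)$. Use the following income chain, all of whose entries are positive.

| From | To normal states | To low | To high |
|---|---|---|---|
| normal $i$ | $P_i/2$ | $1/4+b_i/8$ | $1/4-b_i/8$ |
| low | $\mu/2$ | $1/4$ | $1/4$ |
| high | $\zeta(I-P/2)$ | $\epsilon$ | $1-3\epsilon/2$ |

After a high period, the expected numbers of visits to the normal states before the next high or low period form the vector $\zeta$. After a low period they form $\mu$. These vectors also determine the probabilities that the spell ends with high or with low income. Wealth is constant during a normal spell. Hence the invariant distribution of wealth and income does not depend on $X$, however often the spending rule is used. So $\Phi$ is affine in $X$.

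Set $m_1=1$ and $m_3=m_2/2$. Under the buffer stock rule, let $\Delta(y)$ be the value of entering income state $y$ with one unit rather than none. Put $D(y)=\beta E[\Delta(y')\mid y]$. Then $\Delta(\text{low})=1$ and $\Delta(\text{high})=m_2$. On the normal states,

$$\Delta=D=\beta(I-\beta P/2)^{-1}\Big[\frac{1+m_2}4\mathbf 1+\frac{1-m_2}8b\Big].$$

With resources $j\ge1$, saving beats not saving by $D(y)-m_j$.

At $X=0$, the difference $D(\text{high})-m_2$ is positive for $m_2=0$. For small $\epsilon$ it is negative at $m_2=\beta/8$. Choose $m_2$ in between so that it vanishes. All other prescriptions of the buffer stock rule are then strictly optimal, because $D\le\beta<m_1$ everywhere, $D\ge\beta/8>m_2$ in normal states, and $D(\text{high})>m_3$. By continuity they remain so for small $X$.

Substituting $\Delta$ gives

$$D(\text{high})-m_2=\frac{\beta(1-\beta)\epsilon(1-m_2)}8\;\xi^T\big(b-(I-\beta X/2)^{-1}b\big).$$

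As in (6), this has the sign of $\det(I-\beta X/2-bb^T/N)$. The proof in Appendix A now applies, with spending in the role of $h_1$. •

## 7 Conclusion

The failure found by Lettau and Uhlig is not peculiar to the bucket brigade. Among tame one-step schemes with stable limits, choosing correctly between two rules takes essentially as many numbers as dynamic programming. For piecewise polynomial schemes of polynomial complexity, the same holds up to a logarithm for choosing almost correctly. An agent with few accounts must accept mistakes in some problems or leave this class, for instance by committing to a ranking for a while.

We have not determined whether the factor $1/L$ in Proposition 5 can be removed. Nor have we found the exact number of accounts when $n_+$ is much larger than $n$.

## Appendix

## A Proof of Theorem 1

Let $m=n-1$. Write maps of $V$ as $m\times m$ matrices in an orthonormal basis, with the trace inner product. We use only the following features of the family in Section 4.

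- It is indexed by a bounded open set $U$ of matrices $Y$ of rank at least $m-1$, and $U$ contains a singular matrix (take $X=0$).
- Smoothness and inactivity do not depend on $Y$, and $\Phi(\theta,Y)$ is affine in $Y$.
- The unique optimum is $h_1$ if $\det Y<0$ and $h_2$ if $\det Y>0$.

Let $H=\{Y\in U:\det Y=0\}$. Each $Y\in H$ has nonzero kernel vectors $l$ and $w$, unique up to scale, with $l^TY=0$ and $Yw=0$. The gradient of the determinant at $Y$ is a nonzero multiple of $lw^T$. So $H$ is a manifold of dimension $m^2-1$, and both signs of the determinant occur near each of its points.

**LEMMA 1** *Let $r,f\ge0$ be integers with $r+f\le m-2$. Let $L$ be an affine space of matrices of codimension $r$. If $\mathcal N\subset H\cap L$ is semialgebraic of dimension at least $m^2-1-r-f$, then the matrices $lw^T$, for $Y\in\mathcal N$, span a space of dimension at least $(m-f)^2$.*

PROOF: Let $R$ be the $r$-dimensional space orthogonal to $L$. Put $T(l,w)=\{lx^T+yw^T:x,y\in\mathbf R^m\}$. It has dimension $2m-1$, and its orthogonal complement is $\{Z:l^TZ=0,\ Zw=0\}$. Shrinking $\mathcal N$ without lowering its dimension, we may assume that it is a cell on which $j=\dim(R\cap T(l,w))$ is constant.

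Consider the map $Y\mapsto([l],[w])$ from $\mathcal N$ into $\mathbf P^{m-1}\times\mathbf P^{m-1}$, and let $\Gamma$ be its image. Suppose a tangent vector $Z$ is in the kernel of its derivative. Differentiating $Yw=0$ and $l^TY=0$ gives $Zw=0$ and $l^TZ=0$. So $Z$ is orthogonal to $R+T(l,w)$, and the kernel has dimension at most $m^2-(r+2m-1-j)$. Therefore

$$\dim\Gamma\ge2m-2-f-j.\tag{7}$$

We claim that $j=0$. Otherwise consider the triples $([l],[w],[M])$ with $([l],[w])\in\Gamma$ and $0\ne M\in R\cap T(l,w)$. They form a set of dimension $\dim\Gamma+j-1\ge2m-3-f$.

Now fix $M\ne0$. If $M\in T(l,w)$, then $M$ maps $w^\perp$ into the line through $l$. Thus $[w]$ determines $[l]$ unless $M$ vanishes on $w^\perp$, which happens for at most one $[w]$. The pairs belonging to a given $[M]$ therefore form a set of dimension at most $m-1$. Since $[M]$ ranges over a space of dimension $r-1$,

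$$2m-3-f\le(r-1)+(m-1).$$

This says $r+f\ge m-1$, a contradiction. So $j=0$.

By (7) and fact (D3), there is a $k$ such that the points $[l]$ whose fiber in $\Gamma$ has dimension $k$ form a set $B$ with $\dim B+k\ge2m-2-f$. Both terms are at most $m-1$, so both are at least $m-1-f$. We can therefore choose $m-f$ linearly independent vectors $l_i$ from $B$. For each we can choose $m-f$ independent vectors $w_{ii'}$ from its fiber. The matrices $l_iw_{ii'}^T$ are linearly independent. •

PROOF OF THEOREM 1: We have $d\le m-2$. Suppose the scheme can learn $h_1$ whenever $\det Y<0$, and never when $\det Y>0$. Extend $\Phi(\theta,\cdot)$ affinely to all matrices. By tameness, $\Phi$ and all the sets below are definable.

*Step 1: counting rest points.* Fix a set $J$ of $a$ accounts, put $f=d-a$, and fix $r$ with $0\le r\le a$. Let $\Phi_J$ collect the components of $\Phi$ in $J$, and let $D_J$ denote the derivative in these accounts. Consider the pairs $(\theta,Y)$, with $Y\in U$, such that:

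- $\theta$ is smooth and all accounts outside $J$ are inactive;
- $\Phi_J(\theta,Y)=0$ and $D_J\Phi_J(\theta,Y)$ is invertible;
- the linear map $D_Y\Phi_J(\theta)$ has rank $r$.

Let $\Theta_{J,r}$ be the set of $\theta$ that occur. A tangent vector $(\dot\theta,\dot Y)$ to a cell of such pairs satisfies

$$D_\theta\Phi_J\,\dot\theta+D_Y\Phi_J\,\dot Y=0.$$

The map $D_\theta\Phi_J$ has a kernel of dimension $f$, and $D_Y\Phi_J$ has a range of dimension $r$. So $\dot\theta$ lies in a space of dimension $f+r$. By (D2), $\dim\Theta_{J,r}\le f+r$.

*Step 2: what a rest point measures.* For $\theta\in\Theta_{J,r}$ let $L_\theta=\{Y:\Phi_J(\theta,Y)=0\}$, an affine space of codimension $r$. Let $E_\theta$ be spanned by the gradients in $Y$ of the entries of $\Phi_J$ and $D_J\Phi_J$. Then $\dim E_\theta\le a+a^2$.

Encode $(L_\theta,E_\theta)$ by the point of $L_\theta$ nearest the origin and the orthogonal projections onto the direction space of $L_\theta$ and onto $E_\theta$. These data are bounded, because $L_\theta$ meets $U$. Let $\mathcal F_{J,r}$ be the closure of the set of such pairs. It is compact, and by (D2)

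$$\dim\mathcal F_{J,r}\le f+r.\tag{8}$$

The rank of an orthogonal projection is continuous. So every $(L,E)\in\mathcal F_{J,r}$ still has $\operatorname{codim}L=r$ and $\dim E\le a+a^2$.

*Step 3: approaching indifference.* Fix $Y\in H$, and take $Y_i\to Y$ with $\det Y_i<0$. Problem $Y_i$ has a stable rest point $\theta_i$ with verdict $h_1$. Along a subsequence the active set $J$ and the rank $r$ are constant, and $(L_{\theta_i},E_{\theta_i})\to(L,E)\in\mathcal F_{J,r}$. Clearly $Y\in L$.

Let $Z\perp E$ with $Y+Z\in U$. Its projection $Z_i$ onto $E_{\theta_i}^\perp$ tends to $Z$, so $Y_i+Z_i\in U$ for large $i$. Adding $Z_i$ changes neither $\Phi_J$ nor $D_J\Phi_J$ at $\theta_i$. Hence $\theta_i$ is also a stable rest point of problem $Y_i+Z_i$. Its verdict is $h_1$, so $\det(Y_i+Z_i)\le0$.

In the limit, $\det(Y+Z)\le0=\det Y$. Thus $Y$ is a local maximum of the determinant on $Y+E^\perp$, and the gradient at $Y$ lies in $E$. We have shown that every point of $H$ belongs to one of the sets

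$$\mathcal N(L,E)=\{Y\in H\cap L: lw^T\in E\}.$$

*Step 4: the contradiction.* There are finitely many pairs $(J,r)$. For one of them, the set of triples $(Y,L,E)$ with $(L,E)\in\mathcal F_{J,r}$ and $Y\in\mathcal N(L,E)$ has dimension at least $\dim H=m^2-1$. By (8) and (D3), some $\mathcal N(L,E)$ has dimension at least $m^2-1-r-f$. Since $r+f\le d\le m-2$, Lemma 1 gives

$$(m-f)^2\le\dim E\le a^2+a.$$

But $m-f\ge a+2$. •

## B Proof of Theorem 2

In this appendix $m=\lfloor n/4\rfloor$. Taking $c$ small forces $n$ to be large. For $m\times m$ matrices, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the entrywise norms, and $\operatorname{dist}$ is distance in $\|\cdot\|_1$.

The first lemma says that a random sign matrix of rank one is far from any given small subspace. It combines the usual trace bound on rank with the moment argument behind the level-$k$ inequalities (O'Donnell, 2014, Chapter 9).

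**LEMMA 2** *Let $m\ge3$, and let $E\subset\mathbf R^{m\times m}$ be a subspace of dimension at most $m^2/(1000\log^2m)$. If $l,w$ are independent and uniform on $\{-1,1\}^m$, then*

$$\Pr\big(\operatorname{dist}(lw^T,E)\le m^2/16\big)\le e^{-m/1024}.$$

PROOF: Write $x=lw^T$, and let $S$ be $x$ minus a nearest point of $E$. Then $\|S\|_1\le m^2$. We first show that $\mathbb E\|S\|_1\ge m^2/8$.

Suppose not. Then the set $\Sigma$ of coordinates $\alpha$ with $\mathbb E|S_\alpha|\le1/4$ has at least $m^2/2$ elements. Restrict all matrices to $\Sigma$, and let $\Pi$ be the orthogonal projection onto the restriction of $E$. The coordinates of $x$ are uncorrelated signs, so

$$|\Sigma|-\dim E\le\mathbb E\langle x,(I-\Pi)x\rangle=\mathbb E\langle S,(I-\Pi)x\rangle\le\frac{|\Sigma|}4+\sum_{\alpha\in\Sigma}\mathbb E\,|S_\alpha|\,|(\Pi x)_\alpha|.\tag{9}$$

Put $p=2\log m$, with conjugate exponent $p'$. The variable $(\Pi x)_\alpha$ is a quadratic polynomial in independent signs with second moment $\Pi_{\alpha\alpha}$. By fact (B), its $L^p$ norm is at most $p\sqrt{\Pi_{\alpha\alpha}}$. Since $\mathbb E|S_\alpha|\le1$ and $|S_\alpha|\le m^2$, the $L^{p'}$ norm of $S_\alpha$ is at most $(m^2)^{1/p}=e$. By the Hölder and Cauchy–Schwarz inequalities, the last sum in (9) is at most

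$$2e\log m\,\sqrt{|\Sigma|\dim E}\le\frac{2e}{\sqrt{500}}|\Sigma|<\frac{|\Sigma|}4.$$

This contradicts (9), because $\dim E\le|\Sigma|/500$.

Changing one of the $2m$ signs changes the distance by at most $2m$. Fact (M), with deviation $m^2/16$, finishes the proof. •

We now choose a subfamily of the problems in Section 4. Label $4m$ of the states by $(i,\sigma,\tau)$, with $1\le i\le m$ and $\sigma,\tau=\pm1$. Put

$$b(i,\sigma,\tau)=\sigma,\qquad(B_1x)(i,\sigma,\tau)=\tau x_i,\qquad(B_2x)(i,\sigma,\tau)=\sigma\tau x_i$$

for $x\in\mathbf R^m$, with zeros at the remaining states. Then $N=4m$ and $B_1^TB_1=B_2^TB_2=4I$. The vectors $\mathbf 1$ and $b$ and the ranges of $B_1$ and $B_2$ are mutually orthogonal.

For sign vectors $l,w$ and a matrix $W$ with $\|W\|_\infty\le3/2$, define

$$X(l,w,W)=\frac1{6n}\Big(b\,(B_1l)^T+(B_2w)\,b^T+B_1WB_2^T\Big)\in\mathcal U.$$

This matrix sends $b$ to a multiple of $B_2w$, then to a multiple of $B_1Ww$, and then back to $\lambda b$, where

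$$\lambda=\Big(\frac N{6n}\Big)^3\frac{l^TWw}{m^2}.$$

Summing the geometric series in (4) gives

$$g=-(1-\beta)\frac N{4n}\,\frac{\beta^3\lambda}{1-\beta^3\lambda}.\tag{10}$$

Clear the denominator in (5) by putting $\Psi=(1-\xi^Tp)\Phi$, where $p=p(\theta)$ is the vector of choice probabilities in (5). For smooth $\theta$, let $E_\theta\subset\mathbf R^{m\times m}$ be spanned by the gradients in $W$ of the entries of $\Psi$ and $D_\theta\Psi$. It has dimension at most $d+d^2$. By Proposition 3 it does not depend on $l$, $w$ or $W$. A change in $W$ orthogonal to $E_\theta$ leaves $\Phi$ and its Jacobian at $\theta$ unchanged.

**LEMMA 3** *There is a universal $c_1$ such that the smooth points can be divided into at most $(n\Lambda)^{c_1d}$ classes with the following property. If $\theta,\theta'$ are in the same class, then every sign matrix $x$ satisfies*

$$\operatorname{dist}(x,E_{\theta'})\le\operatorname{dist}(x,E_\theta)+m^2/32.$$

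PROOF: A small ball around a smooth $\theta$ is covered by finitely many closed sets, on each of which $(q,F)$ agrees with one listed polynomial map. The union of their interiors is dense. By continuity, $(q,F)$ and its first derivatives at $\theta$ therefore agree with those of one listed map. Sort the smooth points by such a map. This gives at most $\Lambda^d$ groups.

Within a group, the spanning vectors of $E_\theta$ are polynomials in $\theta$ of degree at most $3\Lambda$. Let $G(\theta)$ be the sum of their outer products. It is a positive semidefinite matrix of size $m^2$ with range $E_\theta$. Let $a_r$ and $A_r$ be the coefficients of $t^{m^2-r}$ in $\det(tI+G)$ and in $t\operatorname{adj}(tI+G)$. They are polynomial in $\theta$, of degree at most $6\Lambda m^2$. The rank $r$ of $G$ is the largest index with $a_r\ne0$, and the orthogonal projection onto $E_\theta^\perp$ is

$$\lim_{t\downarrow0}t(tI+G)^{-1}=A_r/a_r.$$

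Let $\eta=1/(64m^3)$. Divide each group according to the signs of all the polynomials $a_r$ and $(A_r)_{\alpha\alpha'}-za_r$, where $z$ runs through the multiples of $\eta$ in $[-1,1]$. The number of these polynomials is polynomial in $m$. By fact (S), there are at most $(n\Lambda)^{c_1d}$ classes in all.

Within a class, the projections $\Pi,\Pi'$ onto $E_\theta,E_{\theta'}$ differ by at most $\eta$ in each entry. So they differ by at most $1/(64m)$ in operator norm. A point $M\in E_\theta$ nearest to $x$ has Euclidean norm at most $\|M\|_1\le2m^2$. Therefore

$$\|M-\Pi'M\|_1\le m\cdot\frac1{64m}\cdot2m^2=\frac{m^2}{32}.\quad\bullet$$

PROOF OF THEOREM 2: For small $c$, the hypothesis $d\log(n\Lambda)\le cn$ implies

$$d+d^2\le\frac{m^2}{1000\log^2m}\qquad\text{and}\qquad(n\Lambda)^{c_1d}e^{-m/1024}<1.$$

Apply Lemma 2 to one representative of each class in Lemma 3. A union bound yields sign vectors $l,w$ such that

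$$\operatorname{dist}(lw^T,E_\theta)\ge m^2/32\quad\text{for every smooth }\theta.\tag{11}$$

Let $W_0=lw^T/64$. By (10), problem $X(l,w,W_0)$ is regular, so it has a stable rest point $\theta$. By (11) and the duality of $\|\cdot\|_1$ and $\|\cdot\|_\infty$, there is a matrix $Z\perp E_\theta$ with $\|Z\|_\infty\le1$ and $l^TZw\ge m^2/32$.

Put $W_\pm=W_0\pm Z$. Then $\theta$ is a stable rest point of both problems $X(l,w,W_\pm)$. Moreover $l^TW_+w\ge m^2/64$ and $l^TW_-w\le-m^2/64$. By (10), $g$ has opposite signs in the two problems. In both, $|g|\ge c_2\beta^3(1-\beta)$ for a universal $c_2>0$.

Fix $s\in C$. The verdict of $\theta$ departs from the optimum at $s$ in at least one of the two problems. By Proposition 3 it loses at least $\frac45c_2\beta^3(1-\beta)$ there. •

## C Results Used in the Proofs

An o-minimal expansion of the real field is a collection of subsets of the spaces $\mathbf R^k$, called *definable*. It contains the semialgebraic sets and is closed under Boolean operations, products and projections. Its members in $\mathbf R$ are finite unions of points and intervals. A map is definable if its graph is. Wilkie (1996) proved that the exponential function generates such a collection. Facts (D1)–(D3) are standard; see van den Dries (1998), Chapters 4 and 7.

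**(D1)** A definable set is a finite disjoint union of cells, which are definable connected $C^1$ manifolds. Its dimension is the largest of their dimensions.

**(D2)** The closure of a definable set is definable and has the same dimension. Definable maps do not raise dimension. The image of a cell under a definable $C^1$ map has dimension equal to the largest rank of the derivative.

**(D3)** For a definable map on a nonempty set $A$, the set $B_k$ of points whose fiber has dimension $k$ is definable, and $\dim A=\max_k(\dim B_k+k)$.

**(S)** (Warren, 1968; Pollack and Roy, 1993.) There is a universal $c_0$ such that $j\ge1$ polynomials of degree at most $k\ge1$ in $d$ real variables realize at most $(c_0jk)^d$ sign vectors in $\{-,0,+\}^j$.

**(B)** (Bonami's inequality; O'Donnell, 2014, Theorem 9.21.) If $f$ is a polynomial of degree at most 2 in independent uniform signs and $p\ge2$, then $\|f\|_{L^p}\le(p-1)\|f\|_{L^2}$.

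**(M)** (McDiarmid, 1989.) If changing one of $j$ independent arguments changes $f$ by at most $k$, then $\Pr(f\le\mathbb Ef-t)\le\exp(-2t^2/(jk^2))$ for $t>0$.
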